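# Sharp Coverage Limits of Spatio-Temporal Decoupling in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-Adaptive Bayesian Conformal Prediction (SA-BCP; Fang and Lee, 2026) gates a state-matched score distribution against a time-discounted one. Its coverage is shown to be exact only when the temporal weight vanishes. We determine the cost of keeping both channels when they are known exactly and condition on independent variables. We establish four results. (i) We find the exact range of coverage at every gate weight; over all gates it runs from $(1-\alpha)^2$ to $1-\alpha^2$. (ii) With $k$ independent channels, the worst miscoverage is exactly $k\alpha-(k-1)\alpha^{k/(k-1)}$, which stays below $\alpha\log(e/\alpha)$. (iii) For bounded thresholds and densities bounded below, any deterministic decoupled rule that beats both channels by $\Gamma$ in normalized Winkler score has worst-case coverage error $\Omega(\Gamma^2)$, and the exponent is optimal. (iv) The online algorithm itself approaches the worst case. For $\alpha<1/2$ and a discount near one, we construct a stationary $\phi$-mixing stream on which every fixed evidence threshold has limiting coverage $1-\alpha$. On that stream, rolling-origin selection over a fine grid growing with the horizon has coverage as close as desired to $(1-\alpha)^2$.

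## 1 Introduction

An online conformal predictor can calibrate on recent scores or on scores observed in similar states. Fang and Lee (2026) maintain these two distributions separately and mix them with spatial weight $D/(D+K)$. Here $D$ measures how often the current state has been seen, and $K$ is tuned by rolling-origin validation of the Winkler score. Their Theorem 1 bounds the coverage error by an unevaluated bias term. Their Corollary 1 removes this term when the gate discards the temporal channel.

This leaves open how large the error can be while both channels are in use, and whether a better combination or better tuning removes it. We study these questions in a setting favorable to decoupling. The score depends on a recurring state and on a slowly changing regime, the two are independent, and each channel has learned its conditional distribution perfectly. Each channel alone then has exact coverage.

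**Contributions.**

1. **The exact coverage range of the gate** (Theorem 1), and the exact worst case of every monotone combination with a convex acceptance region (Corollary 1).
2. **A sharp bound for many independent channels** that does not deteriorate to zero coverage as their number grows (Theorem 2).
3. **A lower bound for all deterministic decoupled rules.** Under a density lower bound, coverage error is at least quadratic in the efficiency gain (Theorem 3).
4. **A stream on which tuning destroys coverage**, for SA-BCP with its own lagged state, kernel, bandwidth rule and prior, and a sufficiently fine and wide grid (Theorem 4).

**Findings.** Two perfect 90% channels can be gated into anything between 81% and 99% coverage, and Winkler tuning can select the low end. Any number of independent 95% channels, however gated, retains 80% coverage.

**Paper organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains all statements and proofs. Section 5 evaluates the bounds, and Section 6 discusses their scope.

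## 2 Related Work

**Weighted and localized CP.** The temporal channel follows Barber et al. (2023) and Zhang et al. (2024). The spatial channel is an uncorrected localized quantile, which can under-cover through kernel weighting (Guan, 2023; Hore and Barber, 2023). The failures studied here persist when both channels are exact.

**Pooling and merging.** A linear pool of calibrated forecasts is generally miscalibrated (Hora, 2004; Gneiting and Ranjan, 2013). Mixing CDFs also amounts to averaging p-values. Under arbitrary dependence, fixed weights with maximum $\bar p$ give miscoverage at most $\alpha\min(2,1/\bar p)$ (Rüschendorf, 1982; Vovk and Wang, 2020). Wong et al. (2025) apply this to conformal sets and correct data-dependent weights on held-out data. Hegazy et al. (2025) control selection among sets by randomization. Those bounds do not use the fact that our p-values are conditional ranks of one score given independent variables. Theorems 1 and 2 give the exact answers under that constraint.

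**Row and column ranks.** A classical competition problem states that if the $i$ largest entries of each row of a matrix and the $j$ largest of each column are marked, at least $ij$ entries are marked twice. Lemma 1(i) is its probabilistic form, and we do not claim it as new. Passing from such an inequality to a bound on a sum is also standard (Williamson and Downs, 1990). The new part of Theorem 1 is that actual row and column ranks attain the resulting bound, at every weight and level. Related extremal problems for conditional probabilities of one event appear in Dubins and Pitman (1980) and Cichomski and Petrov (2022). Theorem 3 is in the spirit of the dictatorship theorem of Friedgut et al. (2002), and uses a four-point difference as in direct-sum testing (Dinur and Golubev, 2019).

**Loss-based tuning.** Fang and Lee (2026) and Halkiewicz (2026) give loss guarantees for Winkler validation. Small regret need not imply coverage, as discussed by Liu et al. (2026). In Theorem 4 the failure is caused by selection among individually valid candidates, and its size is extremal.

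## 3 Methodology

### 3.1 Problem Setup and Notation

A *crossed model* consists of independent finite-valued variables $S$ (the state) and $Z$ (the regime), together with a real score $E$ having conditional density $f_{sz}$ given $(S,Z)=(s,z)$. We view it as a table with rows $s$ and columns $z$, all of positive probability. Its spatial and temporal *channels* are the continuous CDFs
$$F_s(r)=\mathbb P(E\le r\mid S=s),\qquad G_z(r)=\mathbb P(E\le r\mid Z=z).$$
Fix $\alpha\in(0,1)$ and write $Q_\tau(H)=\inf\{r:H(r)\ge\tau\}$. A threshold $q$ has *coverage* $\mathbb P(E\le q)$. When $E$ has finite mean, its *risk* is
$$\mathcal R(q)=\mathbb E[\alpha q+(E-q)_+].$$
For absolute residuals, this is $\alpha/2$ times the expected Winkler score. Throughout, $U$ is an independent variable with density $6u(1-u)$ on $(0,1)$, and $\|\cdot\|$ is the supremum norm.

### 3.2 Gates and Decoupled Rules

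A *gate* is a function $\pi=\pi(S,Z)\in[0,1]$. It produces the threshold
$$q_\pi=Q_{1-\alpha}\big(\pi F_S+(1-\pi)G_Z\big).$$
The *summary* of a model consists of the laws of $S$ and $Z$ and all the channels $(F_s)_s$, $(G_z)_z$. A *decoupled rule* is any deterministic map from the summary to a table of thresholds $g(s,z)$. It may be nonlinear and may compare all states and regimes. Its *gain* is
$$\Gamma=\min\big\{\mathcal R(Q_{1-\alpha}(F_S)),\ \mathcal R(Q_{1-\alpha}(G_Z))\big\}-\mathcal R(g(S,Z)).$$

### 3.3 SA-BCP and Rolling-Origin $K$-Selection

We recall the algorithm of Fang and Lee (2026). The scores are $E_t=|Y_t-\hat f(X_t)|$. The state $S_t\in\mathbb R^d$, $d=2w$, lists the previous $w$ scores and the previous $w$ predictions. A past index $i<t$ receives weight
$$D_t(i)=\exp\Big(-\tfrac12\sum_{j=1}^d (S_{t,j}-S_{i,j})^2/h_j^2\Big),\qquad h_j=\hat\sigma_j\,t^{-1/(d+4)},$$
where $\hat\sigma_j$ is the running standard deviation of coordinate $j$. Let $\hat F^{\mathcal S}_t$ and $\hat F^{\mathcal T}_t$ be the empirical CDFs of past scores with weights proportional to $D_t(i)$ and $\beta^{t-1-i}$. With $D_t=\sum_{i<t}D_t(i)$, $\pi_t=D_t/(D_t+K)$ and $\lambda_t=(1+t)^{-1/2}$, set
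$$\hat F_t(r)=(1-\lambda_t)\big[\pi_t\hat F^{\mathcal S}_t(r)+(1-\pi_t)\hat F^{\mathcal T}_t(r)\big]+\lambda_t\min(r/R,1),\qquad r\ge0.$$
The half-width is $\hat q_t=\min\{Q_{1-\alpha}(\hat F_t),1.5R\}$.

After a warm-up, *rolling-origin selection* uses on each block a grid value of $K$ that minimizes the cumulative Winkler score on earlier post-warm-up data. The warm-up and block lengths are fixed, and ties are broken arbitrarily.

## 4 Theoretical Limits

We first record an inequality and the construction that matches it. For $k\ge2$, put
$$m_k(\alpha)=k\alpha-(k-1)\alpha^{k/(k-1)}.$$

**Lemma 1 (Independent thresholds).** *Let $A_1,\dots,A_k$ be independent real random variables with $\mathbb P(E>A_j\mid A_j)\le a_j\in(0,1)$.*

*(i) If $k=2$, then $\mathbb P(E>\min_jA_j)\le a_1+a_2-a_1a_2$.*

*(ii) If every $a_j=\alpha$, then $\mathbb P(E>\min_jA_j)\le m_k(\alpha)$.*

*Proof.* Adding independent uniform noise on $[0,\delta]$ to each $A_j$ preserves the hypotheses, and the probability to be bounded is recovered as $\delta\downarrow0$. So we may assume that $u_j(r)=\mathbb P(A_j>r)$ is continuous.

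Fix $r$. If $E>\min_jA_j$, then either all the $A_j$ exceed $r$, or some $j$ has $A_j\le r$ and $E>A_j$. Hence
$$\mathbb P(E>\min_jA_j)\le\prod_ju_j(r)+\sum_ja_j(1-u_j(r)).$$
For (i), choose $r$ with $u_1(r)=a_2$; the terms in $u_2(r)$ cancel. For (ii), choose $r$ with $\prod_ju_j(r)=\alpha^{k/(k-1)}$. The arithmetic–geometric mean inequality gives $\sum_ju_j(r)\ge k\alpha^{1/(k-1)}$, and the bound follows. ∎

Apply (i) to $Q_{x'}(F_S)$ and $Q_{y'}(G_Z)$, and let $x'\uparrow x$, $y'\uparrow y$. Every crossed model then satisfies
$$\mathbb P\big(F_S(E)<x,\ G_Z(E)<y\big)\ge xy,\qquad x,y\in(0,1].\tag{1}$$
For $p\in[0,1]$, $\bar p=\max(p,1-p)$ and $\tau\in(0,1)$, define
$$c(p,\tau)=\max_{\substack{x,y\in[0,1]\\ px+(1-p)y\le\tau}}xy=\begin{cases}\dfrac{\tau^2}{4p(1-p)},&\tau\le2(1-\bar p),\\[2mm] 1-\dfrac{1-\tau}{\bar p},&\text{otherwise.}\end{cases}\tag{2}$$
For $p\ge1/2$, the maximizer is $\big(\frac{\tau}{2p},\frac{\tau}{2(1-p)}\big)$ in the first case and $\big(1-\frac{1-\tau}{p},1\big)$ in the second.

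The construction puts the large scores on a diagonal band. A cell that ranks low within its row of the band ranks high within its column, so the pooled tail probability stays small across the whole band.

**Lemma 2 (Band model).** *Let $p,a\in(0,1)$ and $n>1/a$. Let $S,Z$ be independent and uniform on $\{1,\dots,n\}$. Put*
$$L(s,z)=p\big(\tfrac zn-\tfrac12\big)-(1-p)\big(\tfrac sn-\tfrac12\big),\qquad b=\tfrac12\big(a-\tfrac1n\big),\qquad B=\{|L|\le b\}.$$
*Let $E=r(S,Z)+U$, where $r(s,z)=2n+1-s-z$ on $B$ and $r=0$ elsewhere. Then for $(s,z)\in B$,*
$$pF_s(r(s,z))+(1-p)G_z(r(s,z))\ge1-a.\tag{3}$$
*Hence $pF_S(E)+(1-p)G_Z(E)>1-a$ on $B$. Moreover, $\mathbb P(B)\to1-c(p,1-a)$ as $n\to\infty$.*

*Proof.* Fix $(s,z)\in B$. In row $s$, the score exceeds $r(s,z)$ exactly in the band cells $(s,z')$ with $z'\le z$. Such cells satisfy $p(z-z')/n\le L(s,z)+b$. Arguing likewise in column $z$ gives
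$$1-F_s(r(s,z))\le\frac1n+\frac{b+L(s,z)}p,\qquad 1-G_z(r(s,z))\le\frac1n+\frac{b-L(s,z)}{1-p}.$$
The weighted sum of the right sides is $1/n+2b=a$, proving (3). Both CDFs increase strictly on $[r(s,z),r(s,z)+1]$, which gives the strict inequality at $E$.

Finally, $L(S,Z)$ converges in law to a sum of independent centered uniforms of widths $p$ and $1-p$. Its density is $1/\bar p$ for $|x|\le\bar p-\frac12$, and $(\frac12-|x|)_+/(p(1-p))$ elsewhere. Its mass outside $[-a/2,a/2]$ is $c(p,1-a)$, by (2). ∎

**Theorem 1 (Exact Coverage Range).** *Let $\Pi\subseteq[0,1]$ be a closed interval and $p$ its point nearest to $1/2$. In every crossed model, every gate with values in $\Pi$ satisfies*
$$c(p,1-\alpha)\le\mathbb P(E\le q_\pi)\le1-c(p,\alpha).$$
*Both bounds are approached by the constant gate $p$, on models with bounded nonnegative scores and Lipschitz densities. For unrestricted gates the bounds are $(1-\alpha)^2$ and $1-\alpha^2$.*

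*Proof.* Write $H=\pi F_S+(1-\pi)G_Z$. Fix $\tau$, and let $(x,y)$ attain (2). If $p=1/2$, then $x=y=\tau$. If $p>1/2$, then $x\le y$ and $\pi\ge p$. The case $p<1/2$ is symmetric. In all cases $\pi x+(1-\pi)y\le\tau$, so (1) gives
$$\mathbb P(H(E)<\tau)\ge c(p,\tau).$$
The event $H(E)<1-\alpha$ implies coverage, which proves the lower bound. Applying the same inequality to $-E$ with $\tau=\alpha$ gives $\mathbb P(H(E)>1-\alpha)\ge c(p,\alpha)$. Since $H$ is continuous, this event implies miscoverage, which proves the upper bound.

For $p\in\{0,1\}$, both bounds equal $1-\alpha$. Otherwise, Lemma 2 with $a=\alpha$ gives miscoverage throughout $B$. Lemma 2 with $a=1-\alpha$ and the reflected score $2n-E$ gives coverage throughout $B$. Let $n\to\infty$. ∎

When $\bar p\ge(1+\alpha)/2$, the lower bound equals the arbitrary-dependence bound $1-\alpha/\bar p$. In that range, perfect channels with independent information are as bad as arbitrary p-values. For more balanced gates, the lower bound is strictly larger.

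**Corollary 1 (Nonlinear pools).** *Let $\mathcal A\subset[0,1]^2$ be closed, convex and downward closed, with positive area and $(1,1)\notin\mathcal A$. Over crossed models,*
$$\inf\ \mathbb P\big((F_S(E),G_Z(E))\in\mathcal A\big)=\max_{(x,y)\in\mathcal A}xy.$$

*Proof.* Inequality (1) gives "$\ge$". Let $(x_0,y_0)$ be a maximizer. First-order optimality for $\log x+\log y$ gives $x/x_0+y/y_0\le2$ on $\mathcal A$. This is the half-plane $px+(1-p)y\le\tau$ with $p=y_0/(x_0+y_0)$ and $\tau=2x_0y_0/(x_0+y_0)<1$, and $c(p,\tau)=x_0y_0$. In Lemma 2 with $a=1-\tau$, the pair $(F_S(E),G_Z(E))$ leaves this half-plane throughout $B$. ∎

The corollary includes weighted geometric and harmonic averaging of the two p-values.

One might decouple further, with one channel per source of variation. Without independence this can destroy coverage. Let $E$ be uniform on $[0,N]$ and $S_j=\lfloor E+j/k\rfloor$ for $1\le j\le k$, with $k\ge1/\alpha$. Away from the endpoints, $E$ almost surely lies in the top $\alpha$-fraction of its cell for some $j$. The smallest conditional quantile therefore has coverage tending to zero as $N\to\infty$. Independence rules this out for every $k$.

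**Theorem 2 (Many Independent Channels).** *Let $S_1,\dots,S_k$ be independent and finite-valued, with $k\ge2$, and let $H_j$ be the conditional CDF of $E$ given $S_j$. For any probability weights $\pi_j(S_1,\dots,S_k)$,*
$$\mathbb P\Big(E>Q_{1-\alpha}\big(\textstyle\sum_j\pi_jH_j\big)\Big)\le m_k(\alpha)<\alpha\log(e/\alpha).$$
*The constant $m_k(\alpha)$ is sharp, even when $\pi_j$ is proportional to the probability of the observed value of $S_j$. It tends to $\alpha\log(e/\alpha)$ as $k\to\infty$.*

*Proof.* The pooled quantile is at least $\min_jQ_{1-\alpha}(H_j)$, so Lemma 1(ii) applies. The second inequality and the limit follow from $m_k(\alpha)=\alpha+\alpha(k-1)(1-\alpha^{1/(k-1)})$.

For sharpness, fix $a\in(0,\alpha)$ and an integer $\ell\ge k/(\alpha-a)$. Let $S_j=(V_j,N_j)$, where $V_j$ is uniform on $\{1,\dots,n\}$ and $N_j$ is conditionally uniform on $\{1,\dots,\ell^{V_j}\}$. The stated weights are then proportional to $\ell^{-V_j}$. Put $M=\min_jV_j$ and $v=(n-M+1)/n$. Given all the $S_j$, draw a Bernoulli variable $\xi$ with mean $\min(1,a/v^{k-1})$, and set $E=\xi M+U$.

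Given $S_j$, the event $E>V_j$ requires $M=V_j$ and $\xi=1$. The first condition has probability $((n-V_j+1)/n)^{k-1}$, so $1-H_j(V_j)\le a$. The channels with $V_j>M$ carry total weight at most $k/\ell$. The pooled tail at $M$ is thus at most $a+k/\ell\le\alpha$, and $\xi=1$ implies miscoverage.

As $n\to\infty$, $v$ converges in law to the maximum of $k$ independent uniforms. Hence
$$\mathbb P(\xi=1)\to\int_0^1k\min(x^{k-1},a)\,dx=m_k(a).$$
Let $a\uparrow\alpha$. ∎

We return to two channels and allow any decoupled rule. The summary does not reveal how state and regime interact, and a rule that responds to both is exposed to that interaction.

**Theorem 3 (Efficiency Costs Coverage).**

*(i) Lower bound. Consider a crossed model with finite mean and $f_{sz}\ge\theta>0$ on $[0,2]$ for all $s,z$. Suppose a decoupled rule has thresholds in $[0,1]$ and gain $\Gamma\ge0$ on this model. Then on some model with the same summary,*
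$$\big|\mathbb P(E\le g(S,Z))-(1-\alpha)\big|\ge\theta\,\Gamma^2/12.$$
*If the rule has exact coverage on all models with this summary, then $g$ depends on $s$ alone or on $z$ alone.*

*(ii) Optimality of the exponent. There are $\theta,c_0>0$, depending only on $\alpha$, with the following property. For each $\epsilon\in(0,1/2]$, some decoupled rule has coverage error at most $\epsilon^2$ on every crossed model, and gain at least $c_0\epsilon$ on a model satisfying the hypotheses of (i).*

*Proof.* (i) Let $S',S'',Z',Z''$ be copies of $S$ and $Z$, independent of each other and of $(S,Z,E)$. Put
$$\Delta_S=\mathbb E|g(S,Z)-g(S',Z)|,\qquad\Delta_Z=\mathbb E|g(S,Z)-g(S,Z')|.$$
The quantile $Q_{1-\alpha}(G_Z)$ minimizes risk among functions of $(S',Z)$, and the loss is 1-Lipschitz in $q$. Comparing with $g(S',Z)$ gives $\Gamma\le\Delta_S$. Likewise $\Gamma\le\Delta_Z$.

For a table $h$, write
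$$\square h(s,s';z,z')=h(s,z)-h(s',z)-h(s,z')+h(s',z').$$
Let $\chi_r(s,z)=\mathbb I(r\le g(s,z))$ and
$$I=\int_0^1\mathbb E|\square\chi_r(S,S';Z,Z')|\,dr.$$
We first show that $I\ge\Delta_S\Delta_Z/3$. Since $g=\int_0^1\chi_r\,dr$, we have $\mathbb E|\square g|\le I$. Also, $\int_0^1|\square\chi_r|\,dr$ is the total distance in the sorted matching of $\{g(s,z),g(s',z')\}$ with $\{g(s',z),g(s,z')\}$. That matching pairs $g(s,z)$ with one of the latter two numbers, so
$$I\ge\mathbb E\min\big\{|g(S,Z)-g(S',Z)|,\ |g(S,Z)-g(S,Z')|\big\}.$$
The two entries of the minimum differ from
$$C_1=|g(S,Z'')-g(S',Z'')|,\qquad C_2=|g(S'',Z)-g(S'',Z')|$$
by at most $|\square g(S,S';Z,Z'')|$ and $|\square g(S,S'';Z,Z')|$ respectively. The variables $C_1,C_2$ are independent and lie in $[0,1]$. Therefore
$$3I\ge\mathbb E\min(C_1,C_2)\ge\mathbb E[C_1C_2]=\Delta_S\Delta_Z.$$

Next we perturb the model. Let
$$\eta_r(s,z)=\mathbb E\operatorname{sgn}\square\chi_r(s,S';z,Z')\in[-1,1].$$
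The difference $\square\chi_r$ changes sign when either pair of arguments is swapped. Hence $\eta_r$ has zero mean in each row and column, and $\mathbb E[\chi_r\eta_r]=\frac14\mathbb E|\square\chi_r|$. The functions
$$f^\pm_{sz}(r)=f_{sz}(r)\pm\theta\big[\eta_r(s,z)\,\mathbb I(0\le r\le1)-\eta_{r-1}(s,z)\,\mathbb I(1<r\le2)\big]$$
are therefore densities with the same summary as $f$. The rule outputs the same table on both models, and its two coverages differ by $\theta I/2\ge\theta\Delta_S\Delta_Z/6$. One of them is at least $\theta\Gamma^2/12$ away from $1-\alpha$. If both are exact, then $\Delta_S=0$ or $\Delta_Z=0$.

(ii) Fix densities $f_0,f_1$ on $[0,2]$, bounded below by some $\theta>0$, whose $(1-\alpha)$-quantiles satisfy $0<q_0<q_1<1$. Let $S,Z$ be independent Bernoulli($\epsilon$) variables and $f_{sz}=f_{\max(s,z)}$. On this summary the rule outputs $q_{\max(s,z)}$. On every other summary it outputs $Q_{1-\alpha}(F_s)$, which has exact coverage.

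On the chosen summary,
$$\mathbb I(E\le g)=\mathbb I(E\le q_0)+(S+Z-SZ)\,\mathbb I(q_0<E\le q_1).$$
The summary determines the expectation of every term except $SZ\,\mathbb I(q_0<E\le q_1)$, whose expectation lies in $[0,\epsilon^2]$. Coverage is exact on the chosen model, so the error is always at most $\epsilon^2$.

Let $e_i(q)$ be the excess risk of $q$ under $f_i$. These convex functions have distinct unique minimizers, so $2c_0:=\inf_q(e_0(q)+e_1(q))>0$. The spatial channel uses one threshold on the cells $(0,0)$ and $(0,1)$, each of probability at least $\epsilon/2$. Our rule is optimal in every cell, so it gains at least $c_0\epsilon$ over that channel. The temporal channel is symmetric. ∎

With $K$ fixed and states recurring, the SA-BCP gate tends to one and escapes these limits. Tuning can keep it away from one, by raising $K$ as evidence accumulates.

**Theorem 4 (Rolling-Origin Selection Approaches the Worst Case).** *Fix $\alpha\in(0,1/2)$, $\epsilon>0$, $w\ge1$ and $R>0$. There are $\kappa>1$ and $\beta_0<1$ such that, for each $\beta\in[\beta_0,1)$, some stationary, geometrically $\phi$-mixing stream with a fixed base predictor has the following properties. Its scores have finite mean and bounded Lipschitz conditional densities, and almost surely:*

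*(i) For every fixed $K>0$, SA-BCP satisfies $\frac1T\sum_{t\le T}\mathbb I(E_t\le\hat q_t)\to1-\alpha$.*

*(ii) If the run of length $T$ selects $K$ by rolling origin from a finite positive grid containing every power of $\kappa$ in $[1,T]$, then*
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t\le T}\mathbb I(E_t\le\hat q_t)-(1-\alpha)^2\Big|\le\epsilon.$$

*Proof.* We combine a band of small scores, which determines coverage, with rare large scores, which determine the Winkler ranking. By rescaling, take $R=1$.

*Step 1: the stream.* Choose $a\in(0,\alpha)$ with $(1-a)^2<(1-\alpha)^2+\epsilon/2$, and put $\mu=(\alpha-a)/3$. Choose $\kappa>1$ with $\alpha(1+\kappa)<1$ and $\kappa^4\le1+\mu$. In Lemma 2 with $p=1/2$, let $B'$ be the band without row 1 and column 1. Choose $n$ so large that $1/n<\min(a,\mu)$ and
$$\mathbb P(B')\ge1-(1-\alpha)^2-\epsilon/2.$$
A small $\delta>0$ is chosen last. Constants in $O(\delta)$ depend only on $\alpha,\kappa,n$.

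Multiply the band scores by $\delta/(2n)$, so that they lie in $(0,\delta)$. In each cell of row 1 or column 1, replace the score by a *shock* $1-\delta U$ with probability
$$\rho=\frac{\alpha(1+\kappa)}{1+\kappa/n}\in(\alpha,1).$$
Denote the resulting channels by $F^0,G^0$. Then, in every cell, replace the score with probability $\delta$ by an *outlier*. Outliers have a fixed bounded Lipschitz density supported on $[1,\infty)$, with tail probability of order $r^{-5/4}$. The final channels $F,G$ are within $\delta$ of $F^0,G^0$.

Let $(X_t)_{t\in\mathbb Z}$ be i.i.d. uniform on $\{1,\dots,n\}$. Let $(Z_t)$ be an independent stationary chain that is redrawn uniformly with probability $\zeta>0$ at each step and otherwise stays put. Put $s_t=X_{t-1}$, and draw the $E_t$ conditionally independently from the cells $(s_t,Z_t)$. Set $Y_t=X_t+E_t$ and $\hat f(x)=x$.

The chain $(X_{t-1},X_t,Z_t,E_t)$ satisfies a two-step Doeblin condition, so the stream is ergodic and geometrically $\phi$-mixing. Its conditional score densities are mixtures of finitely many bounded Lipschitz densities with finite mean.

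*Step 2: the spatial channel, and part (i).* The probability that none of $t$ scores exceeds $t^{3/4}$ is at most $\exp(-\Omega(t^{1/16}))$. A sample variance is at least $(\max-\min)^2/(2t)$. By Borel–Cantelli, the score coordinates almost surely have $\hat\sigma_j=\Omega(t^{1/4})$. Since $d\ge2$, their bandwidths are $\Omega(t^{1/12})$. The bandwidths of the integer-valued prediction coordinates tend to zero.

By the ergodic theorem, all but $o(t)$ indices $i<t$ have their $w$ lagged scores below $t^{1/24}$. The same holds for $t$ itself along a set $\mathcal N$ of times of density one. For such pairs, the score coordinates contribute a factor $1-o(1)$ to the kernel, uniformly. Thus, along $\mathcal N$,
$$\sum_{i<t}\big|D_t(i)-\mathbb I(X_{i-j}=X_{t-j}\text{ for }1\le j\le w)\big|=o(t).$$
Apply the ergodic Glivenko–Cantelli theorem to each of the $n^w$ patterns. Since $Z$ is independent of $X$, along $\mathcal N$ we get
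$$D_t=(1+o(1))\,t/n^w,\qquad\|\hat F^{\mathcal S}_t-F_{s_t}\|\to0.\tag{4}$$
For fixed $K$, this gives $\|\hat F_t-F_{s_t}\|\to0$ along $\mathcal N$. The cap on $\hat q_t$ is then inactive, because $F_s(1)=1-\delta>1-\alpha$. So coverage agrees with the event $F_{s_t}(E_t)\le1-\alpha$, except when $F_{s_t}(E_t)$ is within $o(1)$ of $1-\alpha$. The sequence $F_{s_t}(E_t)$ is stationary, ergodic and uniform, which proves (i).

*Step 3: the temporal channel.* The discounted CDF of an infinite i.i.d. sample from $G_z$ is unbiased, with pointwise variance at most $(1-\beta)/4$. Apply Chebyshev's inequality at finitely many quantiles and use monotonicity. This yields $\beta_0$ such that, for every $\beta\ge\beta_0$ and every $z$, the uniform error is at most $\delta/2$ with probability at least $1-\delta/2$.

Given $\beta$, choose $m$ with $\beta^m\le\delta/2$, and then $\zeta$ with $m\zeta\le\delta/2$. Conditionally on $Z_t$ and on no redraw in the last $m$ steps, the last $m$ scores are i.i.d. from $G_{Z_t}$. Hence the stationary process
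$$\tilde F_t(r)=(1-\beta)\sum_{j\ge1}\beta^{j-1}\mathbb I(E_{t-j}\le r)$$
satisfies $\mathbb P(\|\tilde F_t-G_{Z_t}\|>\delta)\le\delta$. Also $\|\tilde F_t-\hat F^{\mathcal T}_t\|\to0$.

Call $t$ *good* if $t\in\mathcal N$ is sufficiently large, $E_t$ is not an outlier, and $\|\tilde F_t-G_{Z_t}\|\le\delta$. The other times have upper density at most $2\delta$. At good times, simultaneously for all $K>0$,
$$\big\|\hat F_t-\pi_tF^0_{s_t}-(1-\pi_t)G^0_{Z_t}\big\|\le3\delta,\qquad|D_tn^w/t-1|\le\delta.\tag{5}$$

*Step 4: the selected gate.* Minimizing the cumulative Winkler score is equivalent to minimizing
$$\Lambda_t(K)=\sum_{u\le t}\big(\alpha\hat q_u-\min(\hat q_u,E_u)\big),$$
with warm-up terms omitted. All terms are bounded by $3/2$ in absolute value.

Let $P_u$ be the shock probability under $\pi_uF^0_{s_u}+(1-\pi_u)G^0_{Z_u}$. The choice of $\rho$ gives:

| Cell | $P_u$ | $P_u>\alpha$ exactly when |
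|---|---|---|
| $s_u=Z_u=1$ | $\rho$ | always |
| $s_u=1\ne Z_u$ | $\rho(\pi_u+(1-\pi_u)/n)$ | $D_u/K>1/\kappa$ |
| $s_u\ne1=Z_u$ | $\rho(\pi_u/n+1-\pi_u)$ | $D_u/K<\kappa$ |
| otherwise | $\rho/n$ | never |

At a good time, (5) gives $\hat q_u\in[0,\delta]$ if $P_u<\alpha-3\delta$, and $\hat q_u\in[1-\delta,1]$ if $P_u>\alpha+3\delta$. Let $J_u$ indicate that $E_u$ is a shock. In both cases the $u$-th term of $\Lambda_t$ is
$$(\alpha-J_u)\,\mathbb I(P_u>\alpha)+O(\delta).$$
The remaining case $|P_u-\alpha|\le3\delta$ requires $u/(Kn^w)$ to be within $O(\delta)$ of $\kappa$ or $1/\kappa$. So does any change in the last column of the table when $D_u$ is replaced by $u/n^w$. Whatever $K$ is, this affects at most $O(\delta)t+2$ times $u\le t$.

Write $v=Kn^w/t$. The second row of the table thus contributes for $u>vt/\kappa$, and the third for $u<\kappa vt$. For each of these rows, $\alpha-J_u$ times the row's indicator has mean $-\gamma+O(\delta)$, where $\gamma=(\rho-\alpha)(n-1)/n^2>0$. By the ergodic theorem, its sum over a subinterval of $[1,t]$ equals length times mean plus $o(t)$, uniformly over subintervals. Consequently, for a constant $\gamma_0$,
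$$\limsup_{t\to\infty}\ \sup_{K>0}\big|\Lambda_t(K)/t-\gamma_0+\gamma\psi(v)\big|=O(\delta),\qquad\psi(v)=(1-v/\kappa)_++\min(1,\kappa v)-1.$$

Here $\psi(v)=(\kappa-\kappa^{-1})v$ for $v\le1/\kappa$, and $\psi(v)=0$ for $v\ge\kappa$. For large $t\le T$, the grid contains a point with $v\in(\kappa^{-2},\kappa^{-1}]$. Its $\psi$-value exceeds that of every $v\notin(\kappa^{-3},\kappa)$ by at least $(\kappa-\kappa^{-1})(\kappa^{-2}-\kappa^{-3})$. This margin does not depend on $\delta$.

For small $\delta$, every late selection therefore has $v\in(\kappa^{-3},\kappa)$, uniformly in $T$. Blocks have fixed length, so (5) shows that the deployed $K$ has $D_t/K\in[\kappa^{-4},\kappa^4]$ at all late good times. Hence $|\pi_t-\frac12|\le\mu$.

*Step 5: coverage.* Consider a late good time with $(s_t,Z_t)\in B'$, and let $r$ be the left endpoint of that cell's scores. Shocks altered one cell of its row and one cell of its column. By (3) and (5), taking $3\delta\le\mu$,
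$$1-\hat F_t(r)\le a+1/n+\mu+3\delta\le\alpha.$$
Thus $\hat q_t\le r<E_t$. The upper limit of the coverage is at most $(1-\alpha)^2+\epsilon/2+2\delta$.

Conversely, (5) shows that a good time is covered, for every $K$, if both $F_{s_t}(E_t)$ and $G_{Z_t}(E_t)$ are below $1-\alpha-4\delta$. By (1) and ergodicity, the lower limit is at least $(1-\alpha-4\delta)^2-2\delta$. A small enough $\delta$ proves (ii). ∎

## 5 Numerical Illustration

Table 1 evaluates the closed forms of Theorems 1 and 2. No simulation is involved.

**Table 1.** Sharp coverage limits with exact, independent channels. The first three columns of results are two-channel ranges, and the last two are infima.

| $1-\alpha$ | Gate $\ge0.9$ | Gate $\ge0.75$ | Any gate | 3 channels | Any number |
|---|---|---|---|---|---|
| 0.80 | 0.778–0.889 | 0.733–0.947 | 0.640–0.960 | 0.579 | 0.478 |
| 0.90 | 0.889–0.972 | 0.867–0.987 | 0.810–0.990 | 0.763 | 0.670 |
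| 0.95 | 0.944–0.993 | 0.933–0.997 | 0.9025–0.9975 | 0.872 | 0.800 |

A floor on the gate limits under-coverage more effectively than over-coverage. At the 95% level, a temporal weight of at most 0.1 loses at most 0.6 percentage points but can add 4.3.

## 6 Discussion and Conclusion

**Limitations.** **(L1)** Theorems 1–3 are population statements. The extremal models have sharply concentrated cell distributions, and we make no claim that real series resemble them. **(L2)** Theorem 3 concerns deterministic rules that see only the summary. It does not restrict methods that use coverage feedback or joint state–time weights. **(L3)** Theorem 4 uses a fine grid of order $\log T$ values and a discount that depends on $\epsilon$. With a fixed finite grid, (4) gives exact limiting coverage on the same stream. The theorem therefore does not contradict the fixed-grid, bounded-loss regret statement of Fang and Lee. The outliers serve only to make the bandwidth rule ignore lagged scores. They can be dropped if the kernel uses lagged predictions alone.

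**Extensions and recommendations.** In a crossed model, running an unrestricted gate at miscoverage level $1-\sqrt{1-\alpha}$ guarantees coverage $1-\alpha$, and no larger level does. If the gate is kept at or above $p\ge1/2$, level $p\alpha$ suffices. We leave open the randomized version of Theorem 3 and the exact worst case for fixed weights on three or more channels.

**Conclusion.** The exactness result for SA-BCP requires one channel to be switched off, and under the hypotheses of Theorem 3 the same is true of every deterministic decoupled rule. When both channels stay on, gating can raise miscoverage from $\alpha$ to nearly $2\alpha-\alpha^2$ and no further. Rolling-origin tuning can drive it there.

## References

- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Annals of Statistics*, 51.
- Cichomski, S., and Petrov, F. (2022). A combinatorial proof of the Burdzy–Pitman conjecture. arXiv:2204.07219.
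- Dinur, I., and Golubev, K. (2019). Direct sum testing: The general case. *APPROX/RANDOM*.
- Dubins, L. E., and Pitman, J. (1980). A maximal inequality for skew fields. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 52.
- Fang, Y.-H., and Lee, C.-Y. (2026). Optimal spatio-temporal decoupling for Bayesian conformal prediction. arXiv:2605.00432.
- Friedgut, E., Kalai, G., and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29.
- Gneiting, T., and Ranjan, R. (2013). Combining predictive distributions. *Electronic Journal of Statistics*, 7.
- Guan, L. (2023). Localized conformal prediction: A generalized inference framework for conformal prediction. *Biometrika*, 110.
- Halkiewicz, S. M. S. (2026). Rolling-origin conformal prediction under local stationarity and weak dependence. arXiv:2605.08422.
- Hegazy, M., Aolaritei, L., Jordan, M. I., and Dieuleveut, A. (2025). Valid selection among conformal sets. arXiv:2506.20173.
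- Hora, S. C. (2004). Probability judgments for continuous quantities: Linear combinations and calibration. *Management Science*, 50.
- Hore, R., and Barber, R. F. (2023). Conformal prediction with local weights: Randomization enables robust guarantees. arXiv:2310.07850.
- Liu, T., Dobriban, E., and Orabona, F. (2026). Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168.
- Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability*, 14.
- Vovk, V., and Wang, R. (2020). Combining p-values via averaging. *Biometrika*, 107.
- Williamson, R. C., and Downs, T. (1990). Probabilistic arithmetic I. *International Journal of Approximate Reasoning*, 4.
- Wong, G., Prinster, D., Saria, S., Chellappa, R., and Liu, A. (2025). Improving coverage in combined prediction sets with weighted p-values. arXiv:2505.11785.
- Zhang, Z., Lu, Z., and Yang, H. (2024). The benefit of being Bayesian in online conformal prediction. arXiv:2410.02561.
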